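# SPEND COMPUTE WHERE ERRORS HIDE: THE OPTIMAL COST OF RELIABILITY FOR DEPENDENT TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An error that propagates through a task also reaches the tests placed downstream of it. We determine what this feedback is worth. A policy draws unreliable candidates for the $n$ nodes of a dependency DAG. It can run noisy tests, which respond to a fault at the tested node or at any of its ancestors. For every DAG, we characterize the optimal tradeoff between compute and true loss over all adaptive policies, up to a factor $1+\varepsilon$ and $O_\varepsilon(n)$ calls. The answer is a deterministic program with one Kraft-type inequality per node, and a simple rollback policy attains it. When every node must be correct, the required budget is $R(G)/c$ to the same accuracy, where $R(G)$ is a graph invariant and $c$ is the Kullback–Leibler divergence of one test. With bounded in-degree and $s$ outputs, $R(G)=s\ln s+O(n)$, and downstream reach drops out of the leading cost. Reach-weighted water-filling reappears as the adaptive optimum, at small target loss, when tests see only their own node. On general DAGs the optimal budget is NP-hard to approximate within any constant.

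## 1 INTRODUCTION

An agent is finishing a library of a thousand functions. It wrote a parser first, and hundreds of later tests have run through that parser. It wrote a report formatter last, and has tested it once. A fault in the parser would do far more damage, but it has also had far more chances to show itself. Which function needs the next test?

Anonymous (2026) studies the first half of this comparison. In that model each node has its own error curve, and effort at one node says nothing about another. The resulting static rule gives more compute to nodes with more descendants. The code experiments in the same paper work differently: policies adapt, and each test runs on the generated dependencies of the tested function. The guarantees do not cover this feedback. The main question therefore remains open for it. How much compute does a dependent task need under the best policy, and which feature of the graph sets that amount?

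Two effects compete. A passing test supports every ancestor at once, so evidence can be shared. But a test that depends on many doubtful components almost always meets a fault, and then it says almost nothing. We show that one constraint captures this competition: *before a node is built, the error estimates of its ancestors must sum to at most one*. Any budget that obeys the constraint can be executed. Any adaptive policy, however elaborate, can be converted into such a budget at almost no extra cost.

**Contributions.** All results concern true loss, and every sample and test is charged.

1. **The adaptive optimum on every DAG.** We give matching upper and lower bounds, including the leading constant whenever the cost is superlinear. They cover partial credit and all-or-nothing loss. For the latter they give a sharp threshold under a hard budget.
2. **The role of reach and fan-in.** We solve the program for bounded in-degree and for a class that contains trees and series-parallel orders. Fan-in and the number of outputs set the cost. Reach sets the allocation when tests are local.
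3. **A limit on allocation formulas.** Unless P = NP, no efficiently computable graph statistic estimates the optimal budget within a constant factor on all DAGs.

**Roadmap.** Section 3 gives the model and Section 4 the characterization. Sections 5 and 6 evaluate it, and Section 7 discusses its scope. Appendix A contains all proofs.

## 2 RELATED WORK

**Allocation across dependent steps.** Anonymous (2026) derives reach-weighted water-filling for a separable surrogate, and shows that the static all-or-nothing optimum ignores the graph. We take the propagation rule and both losses from that work. Meyerson et al. (2025) complete long chains by voting at each step, at a cost of order $n\ln n$. Pham et al. (2026) give conditions under which verification loops do not harm a workflow, and placement criteria for chains. Inspection placement in production lines is an older relative (Eppen & Hurst, 1974). These works do not bound the cost of arbitrary adaptive policies on a given DAG.

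**Backtracking under noise.** Backtracking is known to remove a logarithmic overhead along a path, both in noisy search (Feige et al., 1994) and in interactive coding (Schulman, 1996). Rohatgi et al. (2025) use it with imperfect process verifiers. Rajagopalan & Schulman (1994) simulate noisy networks with overhead logarithmic in the degree. Augustine et al. (2025) use rollback on task DAGs when the fraction of adversarial workers is small in terms of the in-degree. Augustine et al. (2026) tolerate any constant fraction with $\Theta(\log n)$ workers per task. In both of these papers, honest workers verify their inputs exactly. Our use of rollback and our upper bound for bounded degree follow this line of work. What is new is the optimal cost for each individual graph, with a matching lower bound.

**Sequential and group testing.** Our checks are sequential probability ratio tests (Wald, 1945). A test on a node and its ancestors is a noisy group test with a prescribed pool. Hintze et al. (2024) find exact thresholds of order $n\ln n$ for identifying defectives at constant prevalence with unrestricted pools. Their adaptive lower bound compares the truth with configurations that differ in one item. We start from the same comparison. To show that premature pooling is useless, we extend it to several simultaneous changes and control the overlap between test histories.

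## 3 SETUP

**Dependency graph.** The task is a given DAG $G=(V,E)$ with $n$ nodes. We write $u\prec v$ if there is a directed path from $u$ to $v\ne u$, and $u\preceq v$ to allow equality. The *cone* of $v$ is $\{u:u\preceq v\}$. A set is *closed* if it contains the cone of each of its members. The *reach* of $u$ is $w_u=|\{v:u\preceq v\}|$. A *sink* is a node without children.

**Samples.** A sample at $v$ creates a new candidate. Independently of the past, the candidate is *sound* with probability $q_v$ and *faulty* otherwise. Soundness means correctness on correct inputs, and it is hidden. We assume $q\le q_v\le 1-q$ for a constant $q>0$.

**Tests.** A test at $v$ uses one existing candidate for each node in the cone of $v$. It is *clean* if all of them are sound and *corrupted* otherwise.

**Assumption 1** (Test noise)**.** A test returns a fresh draw from a distribution $P$ if it is clean, and from $Q$ if it is corrupted. These distributions are known and have finite support, and $c=\mathrm{KL}(P\|Q)\in(0,\infty)$.

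A randomized test that never rejects correct work and misses a fault with probability $\rho$ has $c=\ln(1/\rho)$. A judge whose verdict is flipped with probability $\eta<\frac12$ has $c=(1-2\eta)\ln\frac{1-\eta}{\eta}$. No outcome identifies the faulty node.

**Policies.** A policy chooses samples and tests adaptively, possibly at random, and outputs one candidate per node. Its cost $N\ge n$ is the total number of samples and tests. Our lower bounds let it know every $q_v$ and combine old candidates freely, as one can with interchangeable functions. Our algorithm needs only $q$, and it regenerates all descendants of any replaced candidate. The results therefore also hold when intermediate values must be recomputed.

**Losses.** Given weights $\lambda_U\ge0$ on closed sets, the loss of a policy is
$$\mathcal L=\sum_U\lambda_U\Pr(\text{the output has a faulty candidate in }U).$$
Unit weights on the $n$ cones give the *corrupted-subtree loss*, the expected number of invalidated nodes. A single weight on $V$ gives the *all-or-nothing loss*.

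Constants in $O(\cdot)$ depend only on $P$, $Q$, $q$ and any displayed subscripts. They never depend on the graph or the weights.

## 4 ALLOCATION WITH SHARED EVIDENCE

A *plan* consists of a closed set $D$, a topological order $<$ on $D$, and budgets $b_v\ge0$ for $v\in D$, subject to condition (1) below. We denote it by $b$, put $b_v=0$ outside $D$, and write $|b|=\sum_vb_v$. A budget is an amount of log-likelihood evidence, and it is credited to every node of the cone. Define
$$x_u(v)=\sum_{z\in D:\ u\preceq z,\ z<v}b_z,\qquad x_u=\sum_{z:\ u\preceq z}b_z .$$
These are the evidence for $u$ before $v$ is built and at the end. We require
$$\sum_{u\prec v}e^{-x_u(v)}\le1\qquad\text{for every }v\in D. \tag{1}$$
The *planned loss* is
$$L(b)=\sum_U\lambda_U\min\Big(1,\sum_{u\in U}e^{-x_u}\Big).$$

Condition (1) has the form of Kraft's inequality. It lets us use the numbers $e^{-x_u(v)}$ as probabilities for deciding which ancestor to suspect after a failure at $v$.

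Give an outcome $y$ the *score* $\ell(y)=\ln(P(y)/Q(y))$, which may be $-\infty$. The routine $\mathrm{Check}(v,\alpha,\beta)$ repeatedly tests $v$ on the current candidates. It accepts when its summed score is at least $\alpha$, and rejects when the sum is at most $-\beta$.

> **Algorithm 1** Executing a plan
>
> Set $K=\ln(4/q)$ and $i_v=0$ for all $v$. While some node of $D$ is unbuilt, perform one *round*:
>
> 1. Let $v$ be the first unbuilt node of $D$, and sample a candidate for it. Increase $i_v$ by one and set $h_v=b_v+1+2\ln(i_v+1)$.
> 2. *Build check.* Run $\mathrm{Check}(v,h_v,1)$. If it accepts, mark $v$ built and end the round.
> 3. Choose at most one $u\prec v$, each with probability $e^{-x_u(v)}$. If none is chosen, end the round.
> 4. *Audit.* Let $W$ be the sum of $h_z$ over the built nodes $z\succeq u$. Run $\mathrm{Check}(u,1,W+K)$. If it rejects, mark all these nodes unbuilt.
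>
> Finally, sample each node outside $D$ once and output the current candidates.

**Theorem 1** (Every plan can be executed)**.** *For every plan $b$, Algorithm 1 draws $O(n)$ samples in expectation and satisfies*
$$\mathcal L\le L(b),\qquad \mathbb EN\le|b|/c+O(n).$$
*Moreover, $\mathbb E\big(N-(1+\varepsilon)|b|/c\big)^+=O_\varepsilon(n)$ for every $\varepsilon\in(0,1)$.*

A fault with evidence $x$ in its favor takes about $e^x$ rounds to find. It survives long enough to collect that evidence with probability at most about $e^{-x}$. The two factors cancel, and so all diagnosis and rework fit in the $O(n)$ term.

The converse is our main technical result.

**Theorem 2** (Every policy contains a plan)**.** *Let $\varepsilon\in(0,1)$. Every policy with $\mathbb EN<\infty$ can be coupled with a random plan $b$ such that*
$$\mathbb E\big(|b|/c-N\big)^+\le\varepsilon\,\mathbb EN+O_\varepsilon(n),\qquad \mathbb EL(b)\le(1+\varepsilon)\mathcal L .$$
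*The set $D$ of this plan contains every node whose cone is entirely sound in the output.*

The plan is read from the tests that were in fact clean. Such a test can violate (1) if the policy was lucky. We show that large violations are so rare that all of them can be repaired with an $\varepsilon$ fraction of the budget.

**Corollary 3** (Optimal tradeoff)**.** *Let $\Phi=\inf_b\big(|b|/c+L(b)\big)$. For every DAG, all loss weights and every $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)\Phi-O_\varepsilon(n)\ \le\ \inf_{\text{policies}}\big(\mathbb EN+\mathcal L\big)\ \le\ \Phi+O(n).$$

Scaling the weights gives every exchange rate between compute and loss. Since $N\ge n$, the optimum is always $\Theta(n+\Phi)$. It is $(1+o(1))\Phi$ whenever $\Phi/n\to\infty$. The individual difficulties $q_v$ do not appear in $\Phi$, so knowing them cannot improve the leading term.

### 4.1 HARD BUDGETS

Suppose every node must be correct. Define
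$$R(G)=\min\Big\{|b|:\ b\text{ is a plan with }D=V\text{ and }\sum_{u\in V}e^{-x_u}\le1\Big\}.$$
This number depends only on the graph, and the choice $b_v=\ln n$ shows that $R(G)\le n\ln n$. Let $B_\delta(G)$ be the least $B$ such that some policy always has $N\le B$ and, with probability at least $\delta$, outputs only sound candidates.

**Theorem 4** (Sharp threshold)**.** *For every DAG and all $\delta,\varepsilon\in(0,1)$,*
$$\big|B_\delta(G)-R(G)/c\big|\le\varepsilon R(G)/c+O_{\varepsilon,\delta}(n).$$

If $R(G)=O(n)$, constant work per node suffices. If $R(G)/n\to\infty$, the best success probability passes from near zero to near one at budget $(1+o(1))R(G)/c$.

## 5 WHEN REACH DOES NOT MATTER

A condition on parents alone is enough to obtain a plan.

**Lemma 5** (Local rule)**.** *If $\sum_{u:(u,v)\in E}e^{-b_u}\le\frac12$ for every $v$, then (1) holds for $D=V$ and every topological order.*

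Let $N^\star(\Lambda)$ be the infimum of $\mathbb EN$ over policies with corrupted-subtree loss at most $\Lambda$.

**Corollary 6** (Bounded fan-in)**.** *Suppose $G$ has $s$ sinks and in-degrees at most $\Delta$, where $\Delta\ge1$. Then*
$$s\ln s\le R(G)\le s\ln s+n\ln(2\Delta).$$
*For $0<\Lambda\le s$ and $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)\frac sc\ln\frac s\Lambda-O_\varepsilon(n)\ \le\ N^\star(\Lambda)\ \le\ \frac sc\ln\frac s\Lambda+O\big(n\ln(2\Delta)\big).$$

The plan behind this bound gives the same budget to every node that is not a sink, whatever its reach. All additional effort goes to the sinks, which have the *smallest* reach. The damage from a fault grows linearly in $w_u$, while its chance of escaping the downstream tests falls exponentially in $w_u$.

Large fan-in can force a large cost even when there is only one output.

**Corollary 7** (Fan-in law)**.** *Suppose any two nodes have equal or disjoint sets of children. Let $f_u$ be the number of nodes, including $u$, with the same children as $u$. Then*
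$$\sum_u\ln f_u\le R(G)\le\sum_u\ln f_u+n\ln2 .$$

The hypothesis holds for rooted trees in either orientation and for the cover graphs of series-parallel orders. Table 1 gives examples. With downstream feedback, the graph can change even the all-or-nothing cost by a factor of order $\ln n$.

Table 1: The invariant on common graphs, up to an additive $O(n)$.

| Graph | $R(G)$ |
|---|---|
| Bounded in-degree and one sink, such as a chain or a grid | $0$ |
| Tree directed away from its root, with $s$ leaves | $s\ln s$ |
| Complete $d$-ary tree directed toward its root | $n\ln d$ |
| Fully connected layers of width $d$ | $n\ln d$ |
| No edges | $n\ln n$ |

**Local tests.** Suppose instead that a test responds only to the candidate at the tested node, for example because it runs on reference dependencies. Errors still propagate in the loss. Our theorems apply to this case by deleting the edges and keeping the loss sets, since every set is closed in a graph without edges.

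**Corollary 8** (Water-filling under local tests)**.** *Let $\varepsilon\in(0,\frac12)$, $0<\Lambda\le\varepsilon/4$ and $\Psi=c^{-1}\sum_v\ln(nw_v/\Lambda)$. With local tests,*
$$(1-2\varepsilon)\Psi-O_\varepsilon(n)\le N^\star(\Lambda)\le\Psi+O(n).$$

The budgets $b_v=\ln(nw_v/\Lambda)$ are the reach-weighted water-filling of Anonymous (2026), measured in test evidence. Under local tests they are thus nearly optimal among all adaptive policies. Local tests can be much less efficient, however. On a chain with a small fixed $\Lambda$ they need $\Theta(n\ln n)$ calls, against $\Theta(n)$ for tests on generated dependencies.

## 6 GENERAL GRAPHS

Once the order is fixed, minimizing $|b|$ in the definition of $R(G)$ is a convex program. Corollaries 6 and 7 allow any order. In general the order matters, because a component that is verified early can make others cheap to verify.

**Theorem 9** (Hardness)**.** *For every constant $\alpha\ge1$, it is NP-hard to approximate $n+R(G)$ within a factor $\alpha$. The same holds for $B_\delta(G)$, for any fixed $\delta$, $P$ and $Q$, with all $q_v=\frac12$.*

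Unless P = NP, no efficiently computable formula in reach, degree or other graph features can replace $R(G)$. The difficulty lies entirely in the choice of order.

## 7 DISCUSSION

**When is structure useful?** The answer depends on what a test can see. If evidence stays at the tested node, the graph enters only through the loss, and reach is the right weight. If evidence passes to ancestors, the graph also determines how cheaply they can be verified. Effort is then needed at outputs, which have no downstream tests, and before wide merges, where many doubtful inputs would mask each other. This also bears on the design of decompositions. Merging $n$ results in one step costs $\Theta(n\ln n)$ calls, while merging them through a binary tree of testable steps costs $\Theta(n)$.

**Limitations.** Test noise is fresh on every run. Faults that a fixed test suite always misses are outside the model. A distant fault is assumed to be as visible as a local one; Corollary 8 treats the opposite extreme, and we do not cover the cases between them. Calls have equal cost, and we do not bound parallel time. When the optimum is linear in $n$, we determine it only up to a constant factor. We report no experiments, and the asymptotic bounds make no prediction for very small graphs.

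**Conclusion.** Under this model, a deterministic plan captures the power of all adaptive policies on every dependency graph. Each plan has one constraint per node, and the same constraint tells the policy where to look after a failure.

## A PROOFS

### A.1 SEQUENTIAL CHECKS

Fix $M$ so large that $|\ell|\le M$ on the support of $P$ and $c'=-\mathbb E_Q\max(\ell,-M)>0$. This is possible because $c'$ tends to $\mathrm{KL}(Q\|P)\in(0,\infty]$ as $M$ grows. The next lemma is standard.

**Lemma 10** (Wald's bounds)**.** *Let $\alpha,\beta\ge1$. A clean check rejects with probability at most $e^{-\beta}$, and its expected length is at most $\Pr(\mathrm{accept})(\alpha+M)/c$. A corrupted check accepts with probability at most $e^{-\alpha}$, and its expected length is at most $\Pr(\mathrm{reject})(\beta+M)/c'$.*

*Proof.* Let $S$ be the running score. The processes $e^{-S}$ under $P$ and $e^S$ under $Q$ are nonnegative supermartingales, which gives the error bounds. The length has finite mean, being the exit time of a nontrivial random walk from a bounded interval.

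Under $P$, the final score is at most $\alpha+M$ on acceptance and is negative on rejection. Wald's identity gives the first length bound. Under $Q$, apply the identity to the scores $\max(\ell,-M)$. A score of $-\infty$ ends the check, so their sum is at least $-\beta-M$ on rejection and is positive on acceptance. □

In particular, each check in Algorithm 1 is right with probability at least $\frac12$.

### A.2 THEOREM 1

The built set is always closed, and the candidates in the cone of a node do not change while that node is built. We can therefore call a built node, or an acceptance by a build check, *clean* or *corrupted*. Call a rejecting audit a *removal*.

Write $h_{v,i}=b_v+1+2\ln(i+1)$. For each $v\in D$ and $i\ge1$, prepare an independent sequence of draws from $Q$. The $i$-th build check at $v$ reads this sequence if that check is corrupted. Let $F_v$ count the indices $i$ whose sequence would lead to acceptance at threshold $h_{v,i}$. The variables $F_v$ are independent, and $F_v$ bounds the number of corrupted acceptances at $v$. By Lemma 10,
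$$\mathbb EF_v\le\sum_{i\ge1}e^{-h_{v,i}}\le e^{-b_v-1}. \tag{2}$$

In Steps 1 and 2 we stop the run after a fixed number of rounds, so that all counts are finite. Let $T$ be the number of rounds performed.

**Step 1: rounds with a corrupted ancestor.** Call a round at $v$ *blocked* if some $u\prec v$ is corrupted. Fix $u\prec v$ with $v\in D$. Let $T_{uv}$ count the rounds at $v$ in which $u$ is corrupted, and let $Y_{uv}$ count those among them that end in a removal at $u$.

In each such round, the build check rejects with probability at least $\frac12$. Then $u$ is chosen with probability $e^{-x_u(v)}$, and the audit rejects with probability at least $\frac12$. Hence
$$\mathbb ET_{uv}\le4e^{x_u(v)}\,\mathbb EY_{uv}.$$

Let $I_{uv}=\{z\in D:u\preceq z,\ z<v\}$. At a removal counted by $Y_{uv}$, every node of $I_{uv}$ is built, because $v$ is the first unbuilt node. Each of them is corrupted and is removed. Each such removal therefore uses up one corrupted acceptance at every node of $I_{uv}$. Since the $F_z$ are nonnegative integers,
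$$Y_{uv}\le\min_{z\in I_{uv}}F_z\le\prod_{z\in I_{uv}}F_z .$$
Independence and (2) give $\mathbb EY_{uv}\le e^{-x_u(v)-|I_{uv}|}$, and so $\mathbb ET_{uv}\le4e^{-|I_{uv}|}$.

For fixed $u$, the sizes $|I_{uv}|$ are distinct positive integers as $v$ varies. The expected number of blocked rounds is thus at most $4n/(e-1)<3n$.

**Step 2: all rounds.** Let $X$ be the sum of $W$ over the removals at clean nodes. By Lemma 10, one round adds at most $We^{-W-K}\le q/4$ to $X$ in conditional expectation. Hence $\mathbb EX\le(q/4)\mathbb ET$.

A clean node has only clean ancestors, so it can be discarded only by a removal counted in $X$. Every threshold is at least one, so there are at most $n+X$ clean acceptances. An unblocked round produces a clean acceptance with probability at least $q/2$. Therefore
$$\mathbb ET\le3n+\frac2q\big(n+\mathbb EX\big)\le3n+\frac{2n}q+\frac12\mathbb ET .$$
Thus $\mathbb ET\le6n+4n/q$. By monotone convergence this bound holds without the cutoff. The algorithm halts almost surely, $\mathbb EX=O(n)$, and the expected number of samples is $O(n)$.

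**Step 3: tests.** By Lemma 10, corrupted build checks and clean audits have expected length $O(1)$. Together they use $O(n)$ tests in expectation.

The expected total length of corrupted audits is at most $1/c'$ times the expected sum of $W+K+M$ over removals at corrupted nodes. Every term of such a $W$ is the threshold of a corrupted acceptance, and each acceptance is removed at most once. The expected sum of these $W$ is therefore at most $\sum_{v,i}h_{v,i}e^{-h_{v,i}}$. Since $he^{-h}$ decreases for $h\ge1$, this is at most
$$n\sum_{i\ge1}\frac{1+2\ln(i+1)}{e\,(i+1)^2}=O(n).$$
So corrupted audits also use $O(n)$ tests in expectation.

It remains to bound the total length $N_1$ of the clean build checks. Let $H$ be the sum of $h+M$ over the clean acceptances, where $h$ is the threshold used. Lemma 10 gives $\mathbb EN_1\le\mathbb EH/c$. The thresholds of discarded clean acceptances sum to $X$. At most one acceptance survives at each $v$, with threshold at most $b_v+1+2i_v$, and $\sum_vi_v=T$. Consequently
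$$H\le|b|+n+X+(M+2)T, \tag{3}$$
which proves $\mathbb EN\le|b|/c+O(n)$.

For the last claim of the theorem, let all clean build checks read consecutively from one i.i.d. sequence with law $P$, with partial score sums $S_k$. Rejecting checks have negative scores, so $S_{N_1}\le H$. The variable $\Gamma=\sup_{k\ge0}\big(ck/(1+\varepsilon)-S_k\big)$ has mean $O_\varepsilon(1)$, as the maximum of a random walk with bounded steps and negative drift. Now $N_1\le(1+\varepsilon)(H+\Gamma)/c$, and (3) gives the claim.

**Step 4: loss.** If the output at $u\in D$ is faulty, then every $z\succeq u$ in $D$ has had a corrupted acceptance, so $F_z\ge1$. By independence and (2), this has probability at most $e^{-x_u}$. For $u\notin D$ we have $x_u=0$, and the same bound is trivial. A union bound within each $U$ gives $\mathcal L\le L(b)$. □

### A.3 THEOREM 2

Put $\theta=\varepsilon/8$. Let $J$ be a large positive integer; each requirement on it below depends only on $\theta,P,Q,q$. After the policy chooses its output, append one test at every node, using the output candidates. There are now at most $N+n$ tests.

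For a set $A$ of candidates, let $\sigma_r(A)$ be the total score of the clean tests before test $r$ that use at least one member of $A$. Write $\sigma_\infty(A)$ for this total at the end. If test $r$ is clean and uses the candidate set $A_r$, define
$$Z_r=\sum_{A\subseteq A_r}q^{|A|}e^{-\sigma_r(A)}.$$

**Step 1: change of measure.** We claim that
$$\mathbb E\sum_{r\text{ clean}}Z_r\le\mathbb EN+n. \tag{4}$$
Fix a transcript $\tau$ that ends with the choice of test $r$, before its outcome. Let $\xi$ assign soundness to the candidates drawn in $\tau$, with $A_r$ entirely sound and $\Pr(\tau,\xi)>0$. For $A\subseteq A_r$, obtain $\xi^A$ by making the members of $A$ faulty.

The probability $\Pr(\tau,\xi)$ is a product of the policy's choice probabilities, the priors of the candidates, and the outcome probabilities. The choice probabilities do not depend on $\xi$. Passing to $\xi^A$ multiplies the prior by at least $q^{|A|}$. It changes the law from $P$ to $Q$ on exactly the clean tests that meet $A$. Thus
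$$\Pr(\tau,\xi^A)\ge q^{|A|}e^{-\sigma_r(A)}\Pr(\tau,\xi).$$
The map $(\xi,A)\mapsto\xi^A$ is injective, so the right sides sum to at most $\Pr(\tau)$. The sum of $\Pr(\tau)$ over all such transcripts is the expected number of tests. This proves (4).

Let $a_u$ be the output candidate at $u$, and call $U$ *sound* if $a_u$ is sound for all $u\in U$. Apply the same argument to complete transcripts and the singletons $A=\{a_u\}$ with $u\in U$. Every resulting $\xi^A$ has a fault in $U$, so
$$q\,\mathbb E\Big[\mathbf 1\{U\text{ sound}\}\sum_{u\in U}e^{-\sigma_\infty(\{a_u\})}\Big]\le\Pr(U\text{ not sound}). \tag{5}$$

**Step 2: lucky scores.** For a candidate $a$, consider the running sum of $\ell-(1+\theta)c$ over the clean tests that use $a$. Let $g_a\ge0$ be its maximum, including the empty sum.

Choose $\mu>0$ with $\mathbb E_Pe^{\mu(\ell-(1+\theta)c)}\le1$. Given the past and the soundness of the drawn candidates, each clean outcome has law $P$. The maximal inequality for supermartingales therefore gives $\Pr(g_a\ge t\mid a\text{ is drawn})\le e^{-\mu t}$.

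Let $g_u$ be the largest $g_a$ among the candidates of node $u$. For any $t\ge0$ we have $\sum_ug_u\le nt+\sum_a(g_a-t)^+$, and the last sum has mean at most $\mu^{-1}e^{-\mu t}\,\mathbb EN$. Define the *initial level* $y_u^0=J+\lceil g_u/c\rceil$. Taking $t$ to be a large constant gives
$$\mathbb E\sum_uy_u^0\le\theta\,\mathbb EN+O_\varepsilon(n). \tag{6}$$

**Step 3: levels and promotions.** The construction from here on is deterministic given the run and the soundness of its candidates. Start each node at its initial level, and process the clean tests in chronological order. For a clean test $r$ with cone $C_r$, do the following.

1. For $j=J,J+1,\dots$ in turn, if more than $e^{(1+3\theta)cj}$ nodes of $C_r$ have level $j$, raise all of them to level $j+1$. Call this a *promotion*. Promotions cease once the bound exceeds $n$.
2. Record the resulting levels as $y_u(r)$.
3. Raise the level of every node of $C_r$ by one. The test is now *processed*.

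Two properties follow directly.

- **(a)** For every $r$ and $j$, at most $e^{(1+3\theta)cj}$ nodes of $C_r$ have $y_u(r)=j$.
- **(b)** A node $u$ currently at level $j$ lies in the cones of at most $j-y_u^0$ processed tests. Hence the processed tests that use any one candidate of $u$ have total score at most $(1+\theta)c(j-y_u^0)+g_u\le(1+\theta)c(j-J)$.

Let $\pi_u$ be the number of promotions that raise $u$.

**Step 4: promotions are rare.** Suppose a promotion at test $r$ raises $m$ nodes from level $j$. Then $m>e^{(1+3\theta)cj}\ge e^{cJ}$. We show that $Z_r$ is at least a constant times $m^3$.

Call two of these nodes *linked* if more than $\sqrt j$ processed tests contain both in their cones. If $u'$ is linked to $u$ and $r'$ is their first common test, then $y_{u'}(r')<j-\sqrt j$, since each common test has raised $u'$. For a given $u$, property (b) leaves at most $j$ choices for $r'$. For each choice, property (a) leaves at most $je^{(1+3\theta)c(j-\sqrt j)}$ choices for $u'$. So each of the $m$ nodes is linked to at most $j^2e^{-c\sqrt j}m$ others.

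Let $k=\lceil12/\theta\rceil$. For large $J$ we have $k\big(1+j^2e^{-c\sqrt j}m\big)\le m/2$. Choosing nodes one at a time then gives at least $(m/2)^k/k!$ sets of $k$ pairwise unlinked nodes.

Let $A\subseteq A_r$ be the candidates of one such set. A test that uses $i\ge1$ members of $A$ is counted once in $\sigma_r(A)$ and $i$ times in $\sum_{a\in A}\sigma_r(\{a\})$. The excess $i-1$ is at most $\binom i2$, and clean scores have absolute value at most $M$. By (b), for large $J$,
$$\sigma_r(A)\le k(1+\theta)cj+Mk^2\sqrt j\le k(1+2\theta)cj .$$
The lower bound on $m$ also gives $me^{-(1+2\theta)cj}\ge m^{\theta/(1+3\theta)}\ge m^{\theta/4}$. Summing over these sets $A$,
$$Z_r\ge\frac{(q/2)^k}{k!}\Big(me^{-(1+2\theta)cj}\Big)^k\ge\frac{(q/2)^k}{k!}\,m^3 .$$

Now take $m$ to be the size of the largest promotion at test $r$. All promotions at this test occur at distinct levels $j$ with $1\le j<c^{-1}\ln m$. Their sizes therefore sum to at most $m^2/c$. Since $m\ge e^{cJ}$, this is at most $\theta Z_r$ for large $J$. By (4),
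$$\mathbb E\sum_u\pi_u\le\theta(\mathbb EN+n). \tag{7}$$

**Step 5: the plan.** Let $D$ be the union of the cones of all clean tests. It is closed. Because of the appended tests, it contains every node whose output cone is sound. Order $D$ by first appearance in the cone of a clean test, and break ties topologically. This is a topological order, because an ancestor appears no later than its descendant.

Let $n_v$ be the number of clean tests made at $v$. For $v\in D$, set
$$b_v=(1+4\theta)c\,\big(y_v^0+\pi_v+n_v\big).$$

To check (1), let $v$ first appear at test $r$, and let $u\prec v$. Then $u\in C_r$ and $u<v$. The level $y_u(r)$ is made up of $y_u^0$, some promotions of $u$, and the clean tests before $r$ at nodes $z\succeq u$. Each such $z$ appeared before $r$, so $z<v$. Hence $x_u(v)\ge(1+4\theta)c\,y_u(r)$. By (a), for large $J$,
$$\sum_{u\prec v}e^{-x_u(v)}\le\sum_{j\ge J}e^{-\theta cj}\le1 .$$

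For the cost, $\sum_vn_v\le N+n$ and $1+4\theta\le2$ give
$$|b|/c-N\le4\theta N+2\Big(n+\sum_uy_u^0+\sum_u\pi_u\Big).$$
The right side is nonnegative. By (6) and (7), its mean is at most $8\theta\,\mathbb EN+O_\varepsilon(n)$, as required.

For the loss, suppose a closed set $U$ is sound. Then $U\subseteq D$. For $u\in U$, the evidence $x_u$ equals $(1+4\theta)c$ times the final level of $u$. By (b), $x_u\ge\sigma_\infty(\{a_u\})+cJ$. When $U$ is not sound, bound the minimum in $L(b)$ by one. Then (5) gives
$$\mathbb E\min\Big(1,\sum_{u\in U}e^{-x_u}\Big)\le\big(1+e^{-cJ}/q\big)\Pr(U\text{ not sound}).$$
Take $J$ so large that $e^{-cJ}/q\le\varepsilon$, and sum with the weights $\lambda_U$. □

### A.4 COROLLARY 3 AND THEOREM 4

Theorem 1 gives the upper bound in Corollary 3. For any policy with finite expected cost, Theorem 2 gives
$$\Phi\le\mathbb E\big[|b|/c+L(b)\big]\le(1+\varepsilon)(\mathbb EN+\mathcal L)+O_\varepsilon(n),$$
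which implies the lower bound.

For the upper bound in Theorem 4, take a plan attaining $R(G)$ and add $\ln(2/(1-\delta))$ to every budget. By Theorem 1, Algorithm 1 outputs a fault with probability at most $(1-\delta)/2$. By the last claim of that theorem and Markov's inequality, it exceeds $(1+\varepsilon)R(G)/c+O_{\varepsilon,\delta}(n)$ calls with probability at most $(1-\delta)/2$. If it is still running at this limit, stop it and complete an output with $n$ further samples.

For the lower bound, form $G^+$ by adding a node $*$ whose parents are the sinks of $G$. This node is last in every topological order. Condition (1) at $*$ is exactly the extra constraint in the definition of $R(G)$.

Take a policy with $N\le B$ and success probability at least $\delta$. Extend it to $G^+$ by one sample at $*$, with $q_*=\frac12$, and apply Theorem 2 with parameter $\varepsilon\delta/2$. With probability at least $\delta/2$, the plan covers all of $G^+$, and then $|b|\ge R(G)$. Therefore
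$$\frac\delta2\big(R(G)/c-B-1\big)\le\frac{\varepsilon\delta}2(B+1)+O_{\varepsilon,\delta}(n).$$
This gives $B\ge(1-\varepsilon)R(G)/c-O_{\varepsilon,\delta}(n)$. □

### A.5 LEMMA 5 AND COROLLARIES 6–8

We use the following consequence of the AM–GM inequality:
$$\sum_{u\in A}e^{-b_u}\le1\quad\Longrightarrow\quad\sum_{u\in A}b_u\ge|A|\ln|A| . \tag{8}$$

**Lemma 5.** Give a path $u_1\to\dots\to u_d\to v$ the weight $\prod_ie^{-b_{u_i}}$. Each $u_i$ satisfies $u_1\preceq u_i$ and $u_i<v$, so this weight is at least $e^{-x_{u_1}(v)}$. By induction on $d$, the paths of length $d$ into $v$ have total weight at most $2^{-d}$. Summing over $d\ge1$ gives (1). □

**Corollary 6.** A sink has $x_u=b_u$, so (8) gives $R(G)\ge s\ln s$. For the upper bound, give the sinks budget $\ln(2s)$ and the other nodes budget $\ln(2\Delta)$. Then apply Lemma 5 to $G^+$.

For $N^\star(\Lambda)$, give every node budget $1+\ln(2\Delta)$, and add $\ln(s/\Lambda)$ at each sink. This is a plan by Lemma 5. At most $s\Delta^d$ nodes have a shortest path of length $d$ to a sink. Each of them satisfies
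$$x_u\ge w_u+(d+1)\ln(2\Delta)+\ln(s/\Lambda).$$
Since $we^{-w}\le1$,
$$L(b)\le\sum_uw_ue^{-x_u}\le\Lambda\sum_{d\ge0}\Delta^d(2\Delta)^{-d-1}\le\Lambda ,$$
and Theorem 1 gives the upper bound.

Conversely, every plan has $L(b)\ge\sum_{u\text{ sink}}e^{-b_u}$. The random plan of Theorem 2 has $\mathbb EL(b)\le2\Lambda$. Jensen's inequality gives $\mathbb E|b|\ge s\ln(s/(2\Lambda))$, and the cost bound of Theorem 2 completes the proof. □

**Corollary 7.** Group the nodes of $G$ into classes with equal sets of children. In $G^+$, every nonempty parent set is one class. The budgets $b_u=\ln(2f_u)$ therefore satisfy Lemma 5 on $G^+$, which gives the upper bound.

For the lower bound, take a plan attaining $R(G)$ and append $*$. Given a class $A$, let $v$ be the first of its children in the order. No proper descendant of a node of $A$ precedes $v$, so $x_u(v)=b_u$ for $u\in A$. By (1) and (8), the class has total budget at least $|A|\ln|A|$. Sum over the classes. □

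**Corollary 8.** Without edges, condition (1) is vacuous and $x_u=b_u$. The budgets $b_v=\ln(nw_v/\Lambda)$ give $L(b)\le\sum_vw_ve^{-b_v}=\Lambda$. Theorem 1 gives the upper bound.

For the lower bound, the random plan of Theorem 2 has $L(b)\le2\Lambda/\varepsilon<1$ with probability at least $1-\varepsilon$. On this event no term of $L(b)$ is truncated, so $L(b)=\sum_vw_ve^{-b_v}$. The AM–GM inequality then gives $|b|\ge c\Psi-n\ln(2/\varepsilon)$. Hence $(1+\varepsilon)\mathbb EN\ge(1-\varepsilon)\Psi-O_\varepsilon(n)$. □

### A.6 THEOREM 9

We use the following consequence of Chlebík & Chlebíková (2008). For every constant $\alpha'$ there is a constant $\Delta$ such that it is NP-hard to approximate the domination number within a factor $\alpha'$ on graphs of maximum degree at most $\Delta$.

Let $\mathcal H$ be such a graph, with $k$ vertices and domination number $\gamma\ge k/(\Delta+1)$.

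**Construction.** For each vertex $h$, create two *groups* $A_h$ and $A'_h$, each consisting of $k$ nodes without parents. Define *rules* of two kinds.

- Whenever $g=h$ or $g$ is adjacent to $h$, there is a rule of the first kind, with premise $A_g$ and conclusion $A'_h$.
- For each $g$, there is a rule of the second kind, with all groups $A'_h$ as premises and conclusion $A_g$.

For each rule, add a new path $z_1\to\dots\to z_k$. Make every node of every premise a parent of $z_1$. Make the $i$-th node of the conclusion a parent of $z_i$. There are at most $(\Delta+2)k$ rules, so the resulting DAG $G$ has $n\le(\Delta+4)k^2$ nodes.

**Lower bound.** Take a plan attaining $R(G)$, and order the rules by the positions of their nodes $z_1$. Call a group a *seed* if it is a premise of the first rule that mentions it. No proper descendant of a seed's nodes precedes the node $z_1$ of that rule. By (1) and (8), each seed has total budget at least $k\ln k$.

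Suppose $A'_h$ is not a seed. It is a premise of every rule of the second kind. Its first rule must therefore precede all rules of the second kind, and have some premise $A_g$ with $g$ equal or adjacent to $h$. The first rule mentioning $A_g$ comes no later, so it is of the first kind. Hence $A_g$ is a seed.

The vertices that index seeds thus dominate $\mathcal H$, and $R(G)\ge\gamma k\ln k$.

**Upper bound.** Take a dominating set $S$ of size $\gamma$. Put all group nodes first in the order. Then place the paths one after another in three stages: the rules of the first kind with premise $A_g$ for $g\in S$, the rules of the second kind, and the remaining rules. Give budget $\ln(4n)$ to the nodes of $A_g$ for $g\in S$, and to the last node of each path. Give budget $\ln4$ to every other node.

When a path begins, each of its premises is either some $A_g$ with $g\in S$ or the conclusion of an earlier rule. Each premise node therefore has evidence at least $\ln(4n)$, and together they contribute at most $\frac14$ to (1) at $z_i$. The $j$-th conclusion node, for $j\le i$, contributes at most $4^{-(i-j+1)}$. The path node $z_j$, for $j<i$, contributes at most $4^{-(i-j)}$. The total is at most $\frac14+\frac13+\frac13<1$, so (1) holds.

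Every node lies in the cone of the last node of some path, so $\sum_ue^{-x_u}\le\frac14$. Therefore
$$n+R(G)\le\big(\gamma k+(\Delta+2)k\big)\ln(4n)+n(1+\ln4)\le(2+o(1))\,\gamma k\ln k,$$
where $k\to\infty$ with $\Delta$ fixed, and the last step uses $\gamma\ge k/(\Delta+1)$.

For large $k$ we obtain $\gamma k\ln k\le n+R(G)\le3\gamma k\ln k$. An approximation of $n+R(G)$ within $\alpha$ would thus approximate $\gamma$ within $3\alpha$. Finally, Theorem 4 and $B_\delta(G)\ge n$ give $B_\delta(G)=\Theta_\delta(n+R(G))$, so the same hardness holds for $B_\delta(G)$. □
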